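# Consistent Structured Prediction without Loss Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciliberto, Rudi and Rosasco proved universal consistency and an $n^{-1/4}$ bound for a kernel method for structured prediction, assuming that the loss factors through a Hilbert space. We remove this assumption. Once the decoding step is also regularized, the method is universally consistent for every continuous loss on a compact output space. Its rates depend on the Rademacher complexity or metric entropy of the loss, extend the known rates for embeddable losses, and are matched by minimax lower bounds. We also show that a change is needed: under a nondegeneracy condition, the original algorithm is universally consistent if and only if the loss has a Hilbert space factorization.

## 1 Introduction

Rankings, graphs, curves and points on a manifold are common targets in supervised learning, and each comes with its own measures of error. Ciliberto, Rudi and Rosasco [1] treated many such problems with a single estimator, which minimizes a combination of training losses weighted by kernel ridge regression. Later work refined its rates [2], studied its constants for discrete losses [3, 4], and obtained fast rates under margin conditions [5]. These analyses require the loss to be an inner product of bounded Hilbert space embeddings. This can fail for a loss as simple as a truncated distance in dimension three. It is therefore natural to ask which guarantees depend on the embedding.

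This paper shows that consistency and rates behave differently in this respect. The $n^{-1/4}$ bound survives for the *unchanged* algorithm whenever the loss has Rademacher complexity $O(n^{-1/2})$. This includes all embeddable losses and all Hölder losses in finite dimension. In contrast, universal consistency of that algorithm is equivalent to the existence of an embedding, under a nondegeneracy condition. Decoding over a net of the output space, at a resolution chosen from the data, restores consistency for *every* continuous loss. It also attains optimal rates on output spaces too large for $n^{-1/4}$ to be possible.

Sec. 2 presents the algorithm and Sec. 3 the framework used to study it. Sec. 4 contains the main results, Sec. 5 relates them to the literature, and Sec. 6 lists open questions. Proofs are in the Appendix.

## 2 A Regularization Approach to Decoding

Given a loss $\Delta:\mathcal Y\times\mathcal Y\to\mathbb R$ and independent samples $(x_i,y_i)$ from an unknown distribution $\rho$ on $\mathcal X\times\mathcal Y$, the task is to approach
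$$\mathcal E^*=\inf_{f:\mathcal X\to\mathcal Y}\mathcal E(f),\qquad \mathcal E(f)=\int\Delta(f(x),y)\,d\rho(x,y).$$
For a kernel $k$, a parameter $\lambda>0$ and a nonempty closed set $F\subseteq\mathcal Y$, define
$$\hat f_{\lambda,F}(x)\in\operatorname*{argmin}_{y\in F}\hat r(x,y),\qquad \hat r(x,y)=\sum_{i=1}^n\alpha_i(x)\Delta(y,y_i),\qquad \alpha(x)=(\mathbf K+n\lambda I)^{-1}\mathbf K_x,$$
where $\mathbf K_{ij}=k(x_i,x_j)$ and $(\mathbf K_x)_i=k(x,x_i)$. The estimator of [1] is $\hat f_{\lambda,\mathcal Y}$. We call it **Alg. 1**.

**The Algorithm.** The loss induces a pseudometric on $\mathcal Y$, and hence a resolution for each $F$:
$$\delta(y,z)=\max_{y'\in\mathcal Y}|\Delta(y,y')-\Delta(z,y')|,\qquad \varepsilon(F)=\max_{y\in\mathcal Y}\min_{z\in F}\delta(y,z).$$
Let $\mathcal N(\epsilon)$ be the least size of a set with $\varepsilon(F)\le\epsilon$. Fix sets $F_j$ of size $\mathcal N(2^{-j})$ with $\varepsilon(F_j)\le2^{-j}$.

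> **Alg. 2.** Given $2n$ examples, let $J=\lceil\log_2n\rceil$. Use the first $n$ to compute $\hat f_{2^{-i},F_j}$ for $0\le i,j\le J$. Return the predictor $\tilde f_n$ among these with the smallest average loss on the last $n$.

**Intuition.** For each $y$, the function $\hat r(\cdot,y)$ is a scalar ridge regression estimate of the conditional risk
$$r(x,y)=\int\Delta(y,y')\,d\rho(y'|x),$$
as Goh and Jaillet observed [6]. Each of these estimates is consistent. However, the weights are signed and their $\ell_1$ norm can grow. They can thus amplify a small irregularity of the loss into a spurious minimum, whose location moves with $x$ and $n$. A Hilbert space embedding prevents this. Limiting the resolution of the decoder prevents it too.

**Notation and Assumptions.** Throughout, $\mathcal X$ is Polish, $\mathcal Y$ is compact metric, $\Delta$ is continuous, and $k$ is continuous, bounded and positive semidefinite. We rescale so that $|\Delta|\le1$ and $k(x,x)\le1$. The reproducing kernel Hilbert space of $k$ is $\mathcal H$, with feature map $\varphi$. We set
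$$C=\int\varphi(x)\otimes\varphi(x)\,d\rho_{\mathcal X}(x),\qquad d(\lambda)=\operatorname{Tr}\big(C(C+\lambda)^{-1}\big)\le1/\lambda .$$
As in [2], an *embedding* of $\Delta$ is a representation $\Delta(y,y')=\langle u(y),v(y')\rangle$, where $u,v$ are bounded measurable maps into a separable Hilbert space. The hypothesis $\Delta(y,y')=\langle\psi(y),V\psi(y')\rangle$ of [1] provides one.

## 3 Surrogate Framework and Derivation

Our surrogate problem is to estimate $r(x,\cdot)$ uniformly on $F$. The usual plug-in argument relates it to the original problem.

**Lemma 1 (Comparison Inequality).** *For every $\lambda$ and $F$,*
$$\mathcal E(\hat f_{\lambda,F})-\mathcal E^*\le\varepsilon(F)+2\int\max_{y\in F}|\hat r(x,y)-r(x,y)|\,d\rho_{\mathcal X}(x).$$

In [1] the embedding controls both the noise and the bias of $\hat r$. We treat the two separately.

**The Noise.** With independent uniform signs $\sigma_i$, define
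$$\mathfrak R_n(F)=\sup_{y_1,\dots,y_n\in\mathcal Y}\mathbb E\max_{y\in F}\Big|\frac1n\sum_{i=1}^n\sigma_i\Delta(y,y_i)\Big|.$$
This quantity also controls sums with unequal weights.

**Lemma 2.** *For all $w\in\mathbb R^n$ and $y_1,\dots,y_n\in\mathcal Y$,*
$$\mathbb E\max_{y\in F}\Big|\sum_i\sigma_iw_i\Delta(y,y_i)\Big|\le2\sqrt{2n}\,\|w\|_2\,\mathfrak R_n(F).$$

To state explicit rates we use one of two conditions:
$$\text{(R)}\quad \mathfrak R_n(\mathcal Y)\le T/\sqrt n\ \text{ for all }n,\qquad\qquad (\mathrm H_p)\quad\log\mathcal N(\epsilon)\le A\epsilon^{-p}\ \text{ for }0<\epsilon\le1.$$
Condition $(\mathrm H_p)$ with $p<2$ implies (R), by Lemma 9. The examples below are verified in Appendix E.

**Example 1 (Losses).**

1. *Embeddable losses* satisfy (R) with $T=\sup\|u\|\sup\|v\|$.
2. *Losses on a finite set* satisfy (R) with $T=\sqrt{2\log(2|\mathcal Y|)}$. For some of them every embedding has $\sup\|u\|\sup\|v\|\ge\sqrt{|\mathcal Y|}$.
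3. *Hölder losses*, of any exponent, on a compact subset of $\mathbb R^m$ or a compact Riemannian manifold satisfy (R).
4. *The truncated distance* $\min\{\operatorname{dist}(y,y'),1\}$ on the flat torus $(\mathbb R/4\mathbb Z)^3$ satisfies (R) and has no embedding.
5. *The uniform distance between curves.* For $p>2$, let $\mathcal Y_p$ consist of the functions $y:[0,1]\to[-\frac12,\frac12]$ with $|y(t)-y(t')|\le|t-t'|^{1/p}$. The loss $\|y-y'\|_\infty$ satisfies $(\mathrm H_p)$.

**The Bias.** Rates require some regularity of $\rho$. We ask that the functions $r(\cdot,y)$ lie in a common Hilbert–Schmidt ellipsoid of $\mathcal H$.

**Assumption A.** *For some $s\in[0,\frac12]$ there are a separable Hilbert space $\mathcal K$, an operator $G:\mathcal H\to\mathcal K$ with $\|G\|_{HS}\le B$, and vectors $a(y)$ in the unit ball of $\mathcal K$, such that for almost every $x$,*
$$r(x,y)=\langle a(y),GC^s\varphi(x)\rangle\qquad\text{for all }y\in\mathcal Y.$$

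**Example 2 (Distributions).**

1. Suppose that $\Delta$ has an embedding and that $g^*(x)=\int v\,d\rho(\cdot|x)$ equals $G_0C^s\varphi(x)$, with $G_0$ Hilbert–Schmidt. Then Assumption A holds with $B=\|G_0\|_{HS}\sup\|u\|$. For $s=0$ this is the hypothesis of the generalization bound in [1]. For $s>0$ it is the source condition of [2].
2. Suppose that $\rho(\cdot|x)$ has a jointly measurable density $\pi(y'|x)$ with respect to a measure $\nu$, and that $B=\int\|\pi(y'|\cdot)\|_{\mathcal H}\,d\nu(y')<\infty$. Then Assumption A holds with $s=0$ and this $B$, for *every* loss.

## 4 Statistical Analysis

Our first result has the hypotheses of the consistency theorem of [1], without the embedding.

**Theorem 3 (Universal Consistency).** *Let $\mathcal X$ be compact and $k$ universal. For every continuous loss and every $\rho$, Alg. 2 satisfies $\mathcal E(\tilde f_n)\to\mathcal E^*$ almost surely.*

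The finite sample analysis covers both algorithms.

**Theorem 4 (Generalization Bound).** *Let Assumption A hold, let $\tau\ge1$, and let $32(\tau+\log n)/n\le\lambda\le1$. For each nonempty closed $F\subseteq\mathcal Y$, with probability at least $1-2e^{-\tau}$,*
$$\mathcal E(\hat f_{\lambda,F})-\mathcal E^*\le\varepsilon(F)+4B\lambda^{s+1/2}+\sqrt{d(\lambda)}\Big(16\,\mathfrak R_n(F)+4\sqrt{\tau/n}\Big).$$

**Corollary 5.** *Assume (R) and Assumption A with $s=0$. For all $n\ge1$ and $\tau\ge1$, Alg. 1 with $\lambda=n^{-1/2}$ satisfies, with probability at least $1-2e^{-\tau}$,*
$$\mathcal E(\hat f_{\lambda,\mathcal Y})-\mathcal E^*\le(4B+16T+64\sqrt\tau)\,n^{-1/4}.$$

By Examples 1.1 and 2.1, this contains the bound $c\tau^2n^{-1/4}$ of [1]. By Examples 1.4 and 2.2, its hypotheses are strictly weaker. Even on finite output spaces, $T$ can be exponentially smaller than the norm of every embedding.

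For larger output spaces we trade $\varepsilon(F)$ against $\mathfrak R_n(F)$. Alg. 2 does so without knowing the parameters of the problem.

**Theorem 6 (Adaptive Rates).** *Let Assumption A hold, and let $d(\lambda)\le q\lambda^{-\gamma}$ on $(0,1]$ for some $\gamma\in(0,1]$. Put $\beta=2\gamma/(2s+1)$ and*
$$\epsilon_n=\begin{cases}n^{-1/(2+\beta)}&\text{if (R) holds},\\ (n/\log^2n)^{-1/(2+\beta)}&\text{if }(\mathrm H_2)\text{ holds},\\ n^{-1/(p+\beta)}&\text{if }(\mathrm H_p)\text{ holds with }p>2.\end{cases}$$
*For $n\ge3$ and $1\le\tau\le n\epsilon_n^2/64$, with probability at least $1-3e^{-\tau}$,*
$$\mathcal E(\tilde f_n)-\mathcal E^*\le c\sqrt\tau\,\epsilon_n .$$
*Moreover, $\mathbb E\,\mathcal E(\tilde f_n)-\mathcal E^*\le c\,\epsilon_n$. The constant $c$ depends only on the constants in the hypotheses.*

One can always take $q=\gamma=1$. With $s=0$, the first and last rates are then $n^{-1/4}$ and $n^{-1/(p+2)}$. In general, neither exponent can be improved by any estimator.

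**Theorem 7 (Lower Bound).** *For each $\gamma\in(0,1]$ there are a countable discrete $\mathcal X$ and a kernel $k$ with the following property. Fix $s\in[0,\frac12]$ and let*
$$M_n=\inf_{\hat f}\sup_\rho\ \big(\mathbb E\,\mathcal E(\hat f)-\mathcal E^*\big).$$
*Here $\hat f$ ranges over all estimators using $n$ examples, and $\rho$ over the distributions satisfying Assumption A with $B=4$ and $d(\lambda)\le2\lambda^{-\gamma}$ on $(0,1]$. Then, with $c>0$ independent of $n$:*

1. *$M_n\ge c\,n^{-1/(2+\beta)}$ whenever $\Delta$ is a metric and $|\mathcal Y|\ge2$.*
2. *$M_n\ge c\,n^{-1/(p+\beta)}$ for the uniform distance on $\mathcal Y_p$, $p>2$.*

Finally, Theorem 3 is false for Alg. 1, even if an oracle chooses $\lambda$ above an arbitrarily small prescribed threshold.

**Theorem 8 (Necessity of the Embedding).** *Suppose that $\mathcal Y$ has an isolated point $y_0$ with $\Delta(y,y_0)>\Delta(y_0,y_0)$ for all $y\ne y_0$. The following are equivalent.*

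1. *$\Delta$ has an embedding.*
2. *For every compact $\mathcal X$, universal $k$ and distribution $\rho$, Alg. 1 with $\lambda=n^{-1/4}$ satisfies $\mathcal E(\hat f_{\lambda,\mathcal Y})\to\mathcal E^*$ almost surely.*

*More strongly, suppose $\Delta$ has no embedding, and let $(\ell_n)$ be any positive sequence. Then there are a compact $\mathcal X$, a universal $k$, a distribution $\rho$ and $c>0$ such that, almost surely,*
$$\limsup_{n\to\infty}\ \inf_{\lambda\ge\ell_n}\ \mathcal E(\hat f_{\lambda,\mathcal Y})\ge\mathcal E^*+c.$$

For instance, add to the torus of Example 1.4 a label "no object" at distance $1$ from every other point. For this metric loss Alg. 1 is not universally consistent, whereas Alg. 2 is.

**Remark 1 (The Condition on $y_0$).** Theorem 8 needs some nondegeneracy condition. Appendix E gives a loss without an embedding for which Alg. 1 splits into finite problems and is consistent.

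**Remark 2 (Other Weights).** The restriction $s\le\frac12$ comes from ridge regression. Theorem 6 extends to $s>\frac12$ for spectral filters of sufficient qualification, as shown at the end of Appendix B.

## 5 Connection with Previous Work

**Loss Embeddings.** The closest results are those of Ciliberto, Rosasco and Rudi [2]. For embeddable losses, under the source condition of Example 2.1, they obtain the rate $n^{-(s+1/2)/(2s+\gamma+1)}=n^{-1/(2+\beta)}$. Theorem 6 extends this rate to all losses satisfying (R) and gives rates beyond that class. Theorem 7 shows that their exponent cannot be improved. The dependence of constants on discrete losses is studied in [3, 4]. The faster rates of [5] require finitely many predictions and a margin condition, and are not implied by our results.

**Conditional Risk Estimation and Fréchet Regression.** Goh and Jaillet [6] derive Alg. 1 without an embedding and bound its risk by an empirical surrogate. Bertsimas and Koduri [7] prove finite sample and asymptotic guarantees for kernel regression of an objective function in data-driven optimization. Related estimators for squared distances appear in [8, 9]. In particular, Seo, Kim and Kim [9] obtain rates without embedding the outputs. They assume a uniform source condition, spectral gaps, growth around a unique minimizer, and a weighted noise bound analogous to Lemma 2 under (R). They make no optimality claim. We know of no earlier counterpart to Theorem 8, or to the matching rates of Theorems 6 and 7 for $p>2$.

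**Other Consistent Rules.** Local averaging [10] and compression schemes [11] are consistent for broad classes of losses. The contribution of Theorem 3 is that this generality is available to the same kernel estimator that attains Theorem 6.

**Techniques.** Minimizing over a net is the classical method of sieves, and the threshold $p=2$ is familiar from minimum contrast estimation [12]. The operator estimates follow the standard analysis of ridge regression [13, 2]. Lemma 2 adapts Pisier's reduction to vectors of equal norm, reported in [16]. Theorem 7 uses Assouad's method [19]. Theorem 8 is inspired by Kwapień's work on factorization through Hilbert space [17].

## 6 Conclusions and Future Work

Kernel methods for structured prediction do not need a loss embedding, provided that decoding is regularized. Several questions remain. Our bounds leave a logarithmic factor at $p=2$. The kernel in Theorem 8 is built from the loss, and we do not know which losses allow consistency for a fixed kernel such as the Gaussian. Finally, our results are statistical: nets can be large, and efficient decoding over them must be studied case by case.

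# Appendix

Part A treats the surrogate framework and Part B the upper bounds. Part C proves the lower bound, Part D proves Theorem 8, and Part E verifies the examples.

## Mathematical Setting

The functions $r$ and $\hat r$ are continuous in $y$ and measurable in their other arguments. They therefore have measurable minimizers [20, Thm. 18.19], and $\mathcal E^*=\int\min_yr(x,y)\,d\rho_{\mathcal X}$. Our results hold for any measurable choice of minimizers.

Besides textbook inequalities, we use two published results.

**Matrix Bernstein inequality [14].** Let $W_1,\dots,W_n$ be i.i.d. centered symmetric matrices with $W_i\preceq I$, $\|\mathbb EW_i^2\|\le v$ and $\operatorname{Tr}\mathbb EW_i^2\le vD$. Then for $t>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\frac1n\sum_iW_i\Big)>\sqrt{\frac{2vt}n}+\frac t{3n}\Big)\le\frac{Dt}{e^t-t-1}.\tag{1}$$
This extends to operators on a separable Hilbert space by compression to increasing finite-dimensional subspaces, which preserves the hypotheses.

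**Factorization norm [15].** For a real matrix $A$, let $\gamma_2(A)$ be the minimum of $\max_a\|u_a\|\max_b\|v_b\|$ over representations $A_{ab}=\langle u_a,v_b\rangle$. With $\|\cdot\|_{\rm tr}$ the trace norm,
$$\gamma_2(A)=\max_{\pi,\pi'}\big\|\big(\sqrt{\pi_a\pi'_b}\,A_{ab}\big)_{a,b}\big\|_{\rm tr},\tag{2}$$
where $\pi,\pi'$ range over probability vectors.

## A Comparison Inequality and Complexity of the Loss

**Proof of Lemma 1.** Fix $x$, and let $e=\max_{y\in F}|\hat r(x,y)-r(x,y)|$. Let $y^*$ minimize $r(x,\cdot)$, and take $z\in F$ with $\delta(y^*,z)\le\varepsilon(F)$. Then
$$r(x,\hat f_{\lambda,F}(x))\le\hat r(x,z)+e\le r(x,z)+2e\le r(x,y^*)+\varepsilon(F)+2e.$$
Integrate over $x$. ∎

**Proof of Lemma 2.** Assume $\|w\|_2=1$. Regard $v_i=\Delta(\cdot,y_i)$ as elements of $C(F)$ and set $\Phi(t)=\mathbb E\|\sum_i\sigma_it_iv_i\|_\infty$. This function is convex and is even in each coordinate. It is therefore nondecreasing in each $|t_i|$.

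Let $m_i=\lceil nw_i^2\rceil$, so that $\sum m_i\le2n$. Let $S_i$ be a sum of $m_i$ signs, all independent. Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{m_i/2}\ge\sqrt{n/2}\,|w_i|$. By Jensen's inequality and symmetry,
$$\sqrt{n/2}\ \Phi(w)\le\mathbb E\,\Phi(|S_1|,\dots,|S_n|)=\mathbb E\Big\|\sum_iS_iv_i\Big\|_\infty .$$
The last sum has at most $2n$ independently signed terms. Padding it to $2n$ terms cannot decrease the expectation. Splitting it into two halves then bounds it by $2n\mathfrak R_n(F)$. ∎

**Lemma 9 (Chaining).** *For $j\ge0$ we have $\mathfrak R_n(\mathcal Y)\le\mathfrak R_n(F_j)+2^{-j}$ and*
$$\mathfrak R_n(F_j)\le\frac2{\sqrt n}\sum_{l=0}^j2^{-l}\sqrt{2\log\big(2\mathcal N(2^{-l})\big)}.$$

*Proof.* The first claim follows from $\varepsilon(F_j)\le2^{-j}$. For $M$ vectors $t\in[-b,b]^n$, Massart's finite class lemma gives
$$\mathbb E\max_t\Big|\frac1n\sum_i\sigma_it_i\Big|\le b\sqrt{2\log(2M)/n}.\tag{3}$$
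This bounds $\mathfrak R_n(F_0)$. For $l\ge1$, match each point of $F_l$ to a point of $F_{l-1}$ within distance $2^{1-l}$, and apply (3) to the differences. This yields
$$\mathfrak R_n(F_l)\le\mathfrak R_n(F_{l-1})+2^{1-l}\sqrt{2\log(2|F_l|)/n}.$$
Sum over $l$. ∎

Under $(\mathrm H_p)$, the sum in Lemma 9 is bounded if $p<2$, which gives (R). It is $O(j+1)$ if $p=2$, and $O(2^{j(p/2-1)})$ if $p>2$.

## B Learning Bounds

### Notation and Preliminary Bounds

Write $\hat C=\frac1n\sum_i\varphi(x_i)\otimes\varphi(x_i)$, $C_\lambda=C+\lambda$ and $\hat C_\lambda=\hat C+\lambda$. The weights satisfy
$$\alpha_i(x)=\tfrac1n\langle\varphi(x_i),\hat C_\lambda^{-1}\varphi(x)\rangle,\qquad \varphi(x)-\sum_i\alpha_i(x)\varphi(x_i)=\lambda\hat C_\lambda^{-1}\varphi(x).\tag{4}$$
Set $\bar r(x,y)=\sum_i\alpha_i(x)r(x_i,y)$. Let $\Omega$ be the event $C_\lambda\preceq2\hat C_\lambda$, which depends only on the inputs.

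**Lemma 10 (Noise).** *Let $\tau\ge1$ and $32(\tau+\log n)/n\le\lambda\le1$. With probability at least $1-2e^{-\tau}$, the event $\Omega$ holds and*
$$Z:=\int\max_{y\in F}|\hat r-\bar r|\,d\rho_{\mathcal X}\le\sqrt{d(\lambda)}\Big(8\mathfrak R_n(F)+2\sqrt{\tau/n}\Big).$$

*Proof.* Let $w_i=C_\lambda^{-1/2}\varphi(x_i)$ and $W_i=CC_\lambda^{-1}-w_i\otimes w_i$. These operators are centered, with $W_i\preceq I$ and $\mathbb EW_i^2\preceq\lambda^{-1}CC_\lambda^{-1}$. Since $d(\lambda)\le1/\lambda\le n$, we can apply (1) with $v=1/\lambda$, $D=n$ and $t=2(\tau+\log n)$.

The threshold in (1) is at most $\sqrt{1/8}+1/48<1/2$. The hypotheses force $n\ge32$, so $t>8$ and the failure probability is at most $ne^{-t/2}=e^{-\tau}$. Outside this failure event, $C-\hat C\preceq\frac12C_\lambda$, which is $\Omega$.

Condition on inputs in $\Omega$. By (4),
$$\int\|\alpha(x)\|_2^2\,d\rho_{\mathcal X}=\tfrac1n\operatorname{Tr}(\hat C_\lambda^{-1}\hat C\hat C_\lambda^{-1}C)\le\tfrac1n\operatorname{Tr}(\hat C_\lambda^{-1}C)\le\frac{2d(\lambda)}n.\tag{5}$$
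The labels are conditionally independent, and $\Delta(y,y_i)$ has mean $r(x_i,y)$. Symmetrization and Lemma 2, applied for each $x$, give
$$\mathbb EZ\le4\sqrt{2n}\,\mathfrak R_n(F)\int\|\alpha(x)\|_2\,d\rho_{\mathcal X}\le8\sqrt{d(\lambda)}\,\mathfrak R_n(F).$$
Changing $y_i$ changes $Z$ by at most $b_i=2\int|\alpha_i|\,d\rho_{\mathcal X}$, and $\sum b_i^2\le8d(\lambda)/n$ by (5). McDiarmid's inequality gives $Z\le\mathbb EZ+2\sqrt{d(\lambda)\tau/n}$ with conditional probability at least $1-e^{-\tau}$. ∎

**Lemma 11 (Bias).** *Let $g(x)=GC^s\varphi(x)$, with $G$ Hilbert–Schmidt and $s\in[0,\frac12]$. On $\Omega$,*
$$\Big\|g-\sum_i\alpha_i(\cdot)g(x_i)\Big\|_{L^2(\rho_{\mathcal X})}\le2\|G\|_{HS}\lambda^{s+1/2}.$$

*Proof.* By (4), the left side equals $\lambda\|GC^s\hat C_\lambda^{-1}C^{1/2}\|_{HS}$, which is at most
$$\lambda\|G\|_{HS}\ \|C^s\hat C_\lambda^{-s}\|\ \|\hat C_\lambda^{s-1/2}\|\ \|\hat C_\lambda^{-1/2}C^{1/2}\|.$$
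We have $C\preceq2\hat C_\lambda$, and $t\mapsto t^{2s}$ is operator monotone. The three operator norms are therefore at most $2^s$, $\lambda^{s-1/2}$ and $\sqrt2$. ∎

For the selection step, condition on the first $n$ examples. Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-\tau}$,
$$\mathcal E(\tilde f_n)\le\min_{0\le i,j\le J}\mathcal E(\hat f_{2^{-i},F_j})+\sqrt{\frac{8\big(\tau+\log(2(J+1)^2)\big)}n}.\tag{6}$$

### Universal Consistency

The next lemma is a version of the consistency theorem of [1] for restricted decoding.

**Lemma 12.** *Let $\mathcal X$ be compact, $k$ universal, and $n^{-1/4}\le\lambda_n\le2n^{-1/4}$. If the restriction of $\Delta$ to $F\times\mathcal Y$ has an embedding, then $\limsup_n\mathcal E(\hat f_{\lambda_n,F})\le\mathcal E^*+\varepsilon(F)$ almost surely.*

*Proof.* For an embedding $(u,v)$,
$$\mathfrak R_n(F)\le\sup\|u\|\sup_{y_1,\dots,y_n}\mathbb E\Big\|\frac1n\sum_i\sigma_iv(y_i)\Big\|\le\frac{\sup\|u\|\sup\|v\|}{\sqrt n}.\tag{7}$$
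Apply Lemma 10 with $\tau=2\log n$ and $d(\lambda_n)\le n^{1/4}$. By the Borel–Cantelli lemma, almost surely $\Omega$ holds eventually and $Z\to0$.

Let $g(x)=\int v\,d\rho(\cdot|x)$, so that $r(x,y)=\langle u(y),g(x)\rangle$ for $y\in F$. By Lemma 1, it suffices to show that $\sum_i\alpha_i(\cdot)g(x_i)\to g$ in $L^2$.

Fix $\eta>0$. Since $\mathcal H$ is dense in $L^2(\rho_{\mathcal X})$, we can write $g=G\varphi+e$, with $G$ of finite rank and $\|e\|_{L^2}\le\eta$. On $\Omega$, for every $t\in\mathbb R^n$,
$$\Big\|\sum_it_i\alpha_i\Big\|_{L^2}\le\sqrt2\,\Big\|\hat C_\lambda^{-1/2}\frac1n\sum_it_i\varphi(x_i)\Big\|\le\sqrt{2/n}\,\|t\|_2.$$
Apply this to each coordinate of $e$, and apply Lemma 11 to $G\varphi$. We obtain
$$\Big\|g-\sum_i\alpha_i(\cdot)g(x_i)\Big\|_{L^2}\le2\|G\|_{HS}\sqrt{\lambda_n}+\eta+\Big(\frac2n\sum_i\|e(x_i)\|^2\Big)^{1/2}.$$
By the strong law of large numbers, the limit superior is at most $3\eta$ almost surely. Let $\eta\to0$ along a sequence. ∎

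**Proof of Theorem 3.** Fix $j$. On $F_j\times\mathcal Y$ the loss has an embedding in $\mathbb R^{F_j}$: take $u(y)$ to be the $y$-th basis vector and $v(y')=(\Delta(y,y'))_{y\in F_j}$. For large $n$, Alg. 2 considers $F_j$ together with some $\lambda_n\in[n^{-1/4},2n^{-1/4}]$. Combine Lemma 12 with (6) for $\tau=2\log n$ and the Borel–Cantelli lemma. This gives $\limsup_n\mathcal E(\tilde f_n)\le\mathcal E^*+2^{-j}$ almost surely. Let $j\to\infty$. ∎

### Generalization Bounds

**Proof of Theorem 4.** Put $g=GC^s\varphi$. Almost surely, the identity in Assumption A holds at every $x_i$. For almost every $x$ we then have
$$\max_y|r(x,y)-\bar r(x,y)|\le\Big\|g(x)-\sum_i\alpha_i(x)g(x_i)\Big\|.$$
Insert Lemmas 10 and 11 into Lemma 1. ∎

**Proof of Corollary 5.** If $32(\tau+\log n)\le\sqrt n$, use Theorem 4 with $F=\mathcal Y$ and $d(\lambda)\le\sqrt n$. Otherwise, either $\tau>\sqrt n/64$ or $64\log n>\sqrt n$, and the latter forces $n<10^6$. In both cases $64\sqrt\tau\,n^{-1/4}\ge2$, while the excess risk is at most $2$. ∎

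**Proof of Theorem 6.** In each case $n^{-1/(2+\beta)}\le\epsilon_n\le1$, so $n\epsilon_n^2\ge n^{\beta/(2+\beta)}$. By enlarging $c$, we may assume that $n\epsilon_n^2\ge64\log n$.

Let $\lambda$ and $2^{-j}$ be the smallest powers of two that are at least $\epsilon_n^{2/(2s+1)}$ and $\epsilon_n$, respectively. Both lie in the grid of Alg. 2. Also $n\lambda\ge n\epsilon_n^2\ge32(\tau+\log n)$, so Theorem 4 applies. We have
$$\varepsilon(F_j)\le2\epsilon_n,\qquad\lambda^{s+1/2}\le2\epsilon_n,\qquad\sqrt{d(\lambda)}\le\sqrt q\,\epsilon_n^{-\beta/2},\qquad n^{-1/2}\le\epsilon_n^{1+\beta/2}.$$
By (R) or Lemma 9, $\sqrt n\,\mathfrak R_n(F_j)$ is $O(1)$, $O(\log n)$ or $O(\epsilon_n^{1-p/2})$ in the three cases. Each of these gives $\mathfrak R_n(F_j)=O(\epsilon_n^{1+\beta/2})$.

The bound of Theorem 4 is therefore $O(\sqrt\tau\,\epsilon_n)$, and so is the last term of (6). For the expectation, integrate the tail bound up to $\tau=n\epsilon_n^2/64$. The remaining event contributes at most $6e^{-n\epsilon_n^2/64}\le6/n$. ∎

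**Proof of Remark 2.** Let $s>\frac12$. Consider weights $\alpha(x)=\frac1n\chi_\lambda(\mathbf K/n)\mathbf K_x$ such that, for $t\in[0,1]$ and a constant $b$,
$$|\chi_\lambda(t)|(t+\lambda)\le b,\qquad|1-t\chi_\lambda(t)|(t+\lambda)^{s+1/2}\le b\lambda^{s+1/2}.$$
The bound in (5) gains a factor $b^2$, so the bound in Lemma 10 gains a factor $b$. On $\Omega$, the bias in Lemma 11 becomes
$$\|GC^s(I-\hat C\chi_\lambda(\hat C))C^{1/2}\|_{HS}\le\sqrt2\,bB\lambda^{s+1/2}\big(1+\lambda^{-s}\|C^s-\hat C^s\|\big).$$
For positive contractions, $\|C^s-\hat C^s\|\le\max(s,1)\|C-\hat C\|_{HS}^{\min(s,1)}$. By McDiarmid's inequality, $\|C-\hat C\|_{HS}\le3\sqrt{\tau/n}$ with probability at least $1-e^{-\tau}$. The value of $\lambda$ chosen above is at least $n^{-1/(2s+1+\gamma)}$, so $\lambda^{-s}n^{-\min(s,1)/2}\le1$. The bias is again $O(\sqrt\tau\,\epsilon_n)$, and Theorem 6 follows with probability $1-4e^{-\tau}$. ∎

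## C Lower Bound

**Proof of Theorem 7.**

*Inputs.* Let $\mathcal X=\{(D,i)\in\mathbb N^2:1\le i\le D\}$. For $x=(D,i)$, set
$$k(x,x')=\tfrac12+\tfrac12D^{1-1/\gamma}\mathbf 1\{x=x'\}.$$
Let $\rho_{\mathcal X}$ be uniform on the $D$ points with first coordinate $D$, and put $\mu=\frac12D^{-1/\gamma}$. The integral operator $L$ of $k$ on $L^2(\rho_{\mathcal X})$ acts as $\frac12+\mu$ on constants and as $\mu$ on their orthogonal complement. Hence $d(\lambda)\le1+D(\mu/\lambda)^\gamma\le2\lambda^{-\gamma}$ for $\lambda\le1$.

*Labels.* Suppose we have $m$ pairs $y_l^\pm$ with $\Delta(y_l^+,y_l^-)=2\eta$. Define
$$r_0(y)=\frac1{2m}\sum_l\big(\Delta(y,y_l^+)+\Delta(y,y_l^-)\big),\qquad b_l(y)=\tfrac12\big(\Delta(y,y_l^+)-\Delta(y,y_l^-)\big).$$
The triangle inequality gives $r_0\ge\eta$ and $|b_l|\le\eta$. We will choose the pairs so that
$$\text{for each }\xi\in\{\pm1\}^m\text{ some }z\in\mathcal Y\text{ has }r_0(z)=\eta\text{ and }\xi_lb_l(z)\le-\eta/2\text{ for all }l.\tag{8}$$
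Take $\omega\in(0,1]$ and $D=\lfloor(\omega\eta)^{-\beta}\rfloor$. For $\theta\in\{\pm1\}^{D\times m}$, let $\rho_\theta$ give the input $(D,i)$ the label $y_l^\pm$ with probability $(1\pm\omega\theta_{il})/(2m)$. Then
$$r((D,i),y)=r_0(y)+\frac\omega m\sum_l\theta_{il}b_l(y),\tag{9}$$
and (8) gives $\mathcal E^*\le\eta-\omega\eta/2$.

*Regularity.* Expression (9) equals $\langle a(y),g(D,i)\rangle$ in $\mathbb R^{m+1}$, where
$$a(y)=\frac1{\sqrt2}\Big(r_0(y),\Big(\frac{b_l(y)}{\eta\sqrt m}\Big)_l\Big),\qquad g(D,i)=\sqrt2\Big(1,\Big(\frac{\omega\eta\theta_{il}}{\sqrt m}\Big)_l\Big).$$
Here $\|a(y)\|\le1$. The singular value decomposition of the restriction map $\mathcal H\to L^2(\rho_{\mathcal X})$ gives $g=GC^s\varphi$ on the support of $\rho_{\mathcal X}$, with
$$\|G\|_{HS}^2=\sum_{l=0}^m\|L^{-s-1/2}g_l\|_{L^2}^2\le8+8(\omega\eta)^2D^{2/\beta}\le16.$$
Thus every $\rho_\theta$ belongs to the required class.

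*Testing.* If $\theta$ and $\theta'$ differ in one entry, the Hellinger affinity of $\rho_\theta$ and $\rho_{\theta'}$ is
$$1-\frac{1-\sqrt{1-\omega^2}}{Dm}\ge1-\frac{\omega^2}{Dm}.$$
By Le Cam's inequality, the squared total variation distance between the two $n$-samples is at most $2n\omega^2/(Dm)$. The distance is therefore at most $1/4$ provided that
$$32n\omega^2\le Dm.\tag{10}$$
Draw $\theta$ uniformly. Conditioning on all entries except $\theta_{il}$ shows that $\mathbb E[\theta_{il}b_l(\hat f(D,i))]\ge-\eta/4$ for every estimator. By (9), its average risk is at least $\eta-\omega\eta/4$. Hence $M_n\ge\omega\eta/4$.

*Part 1.* Take $m=1$ and any two distinct points $y_1^\pm$. Then (8) holds with $z=y_1^{\xi}$. Choose $\omega=(64n)^{-1/(2+\beta)}$. We get $D\ge\omega^{-\beta}/2=32n\omega^2$, which is (10).

*Part 2.* Take $\omega=1$, $\eta=\frac12(256n)^{-1/(p+\beta)}$ and $m=\lfloor\eta^{-p}/2\rfloor$. Let $y_l^\pm=\pm h_l$, where
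$$h_l(t)=\big(\eta-|t-(2l-1)\eta^p|^{1/p}\big)_+.$$
These functions lie in $\mathcal Y_p$, have norm $\eta$, and are nonzero on disjoint sets. The function $z=\frac12\sum_l\xi_lh_l$ also lies in $\mathcal Y_p$, because at most two terms contribute to any increment. It is at distance $\eta/2$ from $\xi_lh_l$ and $3\eta/2$ from $-\xi_lh_l$, which proves (8). Finally, $Dm\ge\eta^{-p-\beta}/8\ge32n$, which is (10). ∎

## D Necessity of the Embedding

We first show that the absence of an embedding is witnessed by finite matrices.

**Lemma 13.** *Suppose that a continuous $\Gamma:\mathcal Y^2\to\mathbb R$ has no embedding. For every $M>0$ there are $N$ and points $z_1,\dots,z_N,y_1,\dots,y_N$ with $\|(\Gamma(z_a,y_b))_{a,b}\|_{\rm tr}\ge MN$.*

*Proof.* Suppose this fails for some $M$, and let $A$ be any finite submatrix of $\Gamma$. Let $\pi,\pi'$ be rational probability vectors with common denominator $N$. Repeat row $a$ of $A$ exactly $N\pi_a$ times and column $b$ exactly $N\pi'_b$ times. The resulting $N\times N$ matrix has trace norm $N\|(\sqrt{\pi_a\pi'_b}A_{ab})\|_{\rm tr}$. By (2) and continuity, $\gamma_2(A)\le M$.

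Let $(w_i)$ be dense in $\mathcal Y$. Factor each matrix $(\Gamma(w_i,w_l))_{i,l\le m}$ using vectors of norm at most $\sqrt M$. Along a diagonal subsequence, the joint Gram matrices of these vectors converge entrywise to a positive semidefinite array. This yields vectors $u_i,v_l$ of norm at most $\sqrt M$ in a separable Hilbert space, with $\langle u_i,v_l\rangle=\Gamma(w_i,w_l)$.

Project the $v_l$ onto the closed span of the $u_i$. Then project the $u_i$ onto the closed span $\mathcal K$ of the new $v_l$. The products $\langle u_i,v_l\rangle$ are unchanged, and each family now has dense span in $\mathcal K$.

If $w_{i_t}\to y$, then $\langle u_{i_t},v_l\rangle\to\Gamma(y,w_l)$ for each $l$. So $u_{i_t}$ converges weakly to a vector $u(y)$ depending only on $y$. Define $v(y')$ in the same way. Taking one limit after the other gives $\langle u(y),v(y')\rangle=\Gamma(y,y')$. Both maps are bounded and weakly continuous, hence measurable. This is an embedding, a contradiction. ∎

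**Proof of Theorem 8.** Lemma 12 with $F=\mathcal Y$ shows that 1 implies 2. It remains to prove the final assertion, which gives the converse when $\ell_n=n^{-1/4}$.

Suppose $\Delta$ has no embedding. Set
$$\nu(z)=\Delta(z,y_0)-\Delta(y_0,y_0),\qquad\Gamma(z,y)=\Delta(z,y)-\Delta(y_0,y)-\nu(z).$$
Then $\nu\le2$, and $\nu\ge\nu_0>0$ on the compact set $\mathcal Y\setminus\{y_0\}$. Also $\Gamma(z,y_0)=0$. The function $\Gamma$ has no embedding, since it differs from $\Delta$ by bounded functions of one variable.

*Step 1: the distribution.* For each $j\ge1$, apply Lemma 13 with $M=4^{j+2}$. By the dual formula for the trace norm, we obtain points $z_{ja},y_{jb}$ and an orthogonal $N_j\times N_j$ matrix $O^j$ such that
$$R_{ja}:=\sum_bO^j_{ab}\Gamma(z_{ja},y_{jb})\qquad\text{satisfy}\qquad\sum_aR_{ja}\ge4^{j+2}N_j.$$
Let $I_j=\{a:R_{ja}>0\}$ and $R_j^2=\sum_{a\in I_j}R_{ja}^2$. By the Cauchy–Schwarz inequality, $R_j\ge4^{j+2}\sqrt{N_j}$. Define a probability vector on $I_j$ by $\pi_{ja}=R_{ja}^2/R_j^2$.

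Let $\mathcal X$ be the disjoint union of the compact spaces
$$\mathcal X_0=\prod_{j\ge1}\big(I_j\times\{\pm1\}\big),\qquad\mathcal X_1=\prod_{j\ge1}\big(\{1,\dots,N_j\}\times\{\pm1\}\big).$$
Write points of either part as $(a_j,\sigma_j)_{j\ge1}$. Give each part mass $\frac12$. Within each part, all coordinates are independent and the signs are uniform. The index $a_j$ has law $\pi_j$ on $\mathcal X_0$ and is uniform on $\mathcal X_1$.

On $\mathcal X_0$ the label is $y_0$. On $\mathcal X_1$, draw $j$ with probability $2^{-j}$. The label is then $y_{ja_j}$ if $\sigma_j=1$, and $y_0$ otherwise. It follows that
$$h_z(x):=r(x,z)-r(x,y_0)=\nu(z)+\mathbf 1_{\mathcal X_1}(x)\sum_j2^{-j}\,\frac{1+\sigma_j}2\,\Gamma(z,y_{ja_j}).$$

*Step 2: a chain of projections.* Let $\mathcal V_j$ consist of the functions that depend only on the part containing $x$ and on its first $j$ coordinate pairs. For $a\in I_j$, define
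$$\phi_{ja}(x)=\begin{cases}\sigma_j\,\mathbf 1\{a_j=a\}/\sqrt{\pi_{ja}}&\text{on }\mathcal X_0,\\ \sigma_j\sqrt{N_j}\,O^j_{a,a_j}&\text{on }\mathcal X_1.\end{cases}$$
These functions are orthonormal in $L^2(\rho_{\mathcal X})$, belong to $\mathcal V_j$, and are orthogonal to $\mathcal V_{j-1}$. The finite-dimensional spaces $\mathcal W_j=\mathcal V_{j-1}\oplus\operatorname{span}\{\phi_{ja}:a\in I_j\}$ therefore increase with $j$. Let $P_j$ be the orthogonal projection onto $\mathcal W_j$.

Averaging over $\sigma_j$ gives
$$\langle h_z,\phi_{ja}\rangle=2^{-j-2}N_j^{-1/2}\sum_bO^j_{ab}\Gamma(z,y_{jb}).$$
Put $U_j(a,z)=\langle h_z,\phi_{ja}\rangle/\sqrt{\pi_{ja}}$. The projection of $h_z$ onto $\mathcal V_{j-1}$ equals $\nu(z)$ on $\mathcal X_0$. Thus, for $x\in\mathcal X_0$ and $a\in I_j$,
$$P_jh_z(x)=\nu(z)+\sigma_jU_j(a_j,z),\qquad U_j(a,z_{ja})=\frac{2^{-j-2}R_j}{\sqrt{N_j}}\ge2^{j+2}.$$

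We claim that every probability vector $(w_1,\dots,w_m)$ satisfies
$$\rho_{\mathcal X}\Big\{x\in\mathcal X_0:\ \min_z\sum_{l\le m}w_lP_lh_z(x)\le-2\Big\}\ge\frac18.\tag{11}$$
Indeed, some $j$ has $w_j\ge2^{-j}$. Condition on $x\in\mathcal X_0$ and on all the indices $a_l$, and take $z=z_{ja_j}$. The sum $\sum_{l\ne j}w_l\sigma_lU_l(a_l,z)$ is symmetric and independent of $\sigma_j$. With probability at least $\frac14$, it is nonpositive and $\sigma_j=-1$. In that case $\sum_lw_lP_lh_z(x)\le2-4$. Since $\mathcal X_0$ has mass $\frac12$, this proves (11).

*Step 3: the kernel.* Let $k_j(x,x')=\sum_ee(x)e(x')$, summed over an orthonormal basis of $\mathcal W_j$. Set
$$k=\sum_{j\ge1}c_jk_j,\qquad k^{(m)}=\sum_{j\le m}c_jk_j,$$
where the $c_j>0$ will be chosen subject to $c_j\|k_j\|_\infty\le2^{-j}$. Then $k$ is continuous, $|k|\le1$ and $c_1\le1$. Its reproducing kernel Hilbert space contains every $\mathcal W_j$, hence every locally constant function. So $k$ is universal.

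The integral operator $L_m$ of $k^{(m)}$ acts as $\mu_j=c_j+\dots+c_m$ on $\mathcal W_j\ominus\mathcal W_{j-1}$, where $\mathcal W_0=\{0\}$, and vanishes on $\mathcal W_m^\perp$. With $t_j=\mu_j/(\mu_j+\lambda)$ and $t_{m+1}=0$,
$$S_{m,\lambda}:=L_m(L_m+\lambda)^{-1}=\sum_{j\le m}(t_j-t_{j+1})P_j.$$
The coefficients are nonnegative and sum to $t_1\ge c_1/(1+\lambda)$. By (11), for all $m$ and all $\lambda>0$,
$$\rho_{\mathcal X}\Big\{x\in\mathcal X_0:\ \min_zS_{m,\lambda}h_z(x)\le-\frac{2c_1}{1+\lambda}\Big\}\ge\frac18.\tag{12}$$

*Step 4: passing to the sample.* Let $\hat h_z(x)=\hat r(x,z)-\hat r(x,y_0)$, and let $\hat h_z^{(m)}$ be the same quantity computed with $k^{(m)}$. We show that, for fixed $c_1,\dots,c_m$, almost surely
$$\sup_{\lambda>0,\,x,\,z}(1+\lambda)\,\big|\hat h^{(m)}_z(x)-S_{m,\lambda}h_z(x)\big|\longrightarrow0\qquad(n\to\infty).\tag{13}$$

The functions in $\mathcal V_m$ are constant on finitely many cells, each of positive mass. Let $K$ be the matrix of $k^{(m)}$ on these cells. Let $\Pi$ and $\hat\Pi$ be the diagonal matrices of their true and empirical masses. Let $b_z$ and $\hat b_z$ be the vectors of true and empirical cell averages of $\Delta(z,y)-\Delta(y_0,y)$.

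Once every cell has been sampled, the two functions in (13) have cell values $H(\hat\Pi)\hat b_z$ and $H(\Pi)b_z$, where
$$H(\Pi)=K(K+\lambda\Pi^{-1})^{-1}=\Pi^{-1/2}\tilde K(\tilde K+\lambda)^{-1}\Pi^{1/2},\qquad\tilde K=\Pi^{1/2}K\Pi^{1/2}.$$
Since $\operatorname{Tr}\tilde K\le1$, we have $(1+\lambda)\|H(\Pi)\|\le\|\Pi^{-1}\|^{1/2}$, and likewise for $\hat\Pi$. Moreover,
$$H(\hat\Pi)-H(\Pi)=H(\hat\Pi)\,(\Pi^{-1}-\hat\Pi^{-1})\,\lambda(K+\lambda\Pi^{-1})^{-1},\qquad\|\lambda(K+\lambda\Pi^{-1})^{-1}\|\le1.$$
By the strong law and uniform continuity of $\Delta$, almost surely $\hat\Pi\to\Pi$ and $\hat b_z\to b_z$ uniformly in $z$. This proves (13).

*Step 5: choosing the coefficients.* Given $c_1,\dots,c_m$, choose $n_m>n_{m-1}$ so that, at $n=n_m$, the supremum in (13) is at most $c_1/2$ with probability at least $1-2^{-m}$. Require every later coefficient to satisfy
$$c_j\|k_j\|_\infty\le2^{-j}c_1(1+1/\ell_{n_m})^{-2}\qquad(j>m).$$
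Each coefficient is subject to finitely many constraints, so the recursion is well defined. It gives
$$\zeta:=\|k-k^{(m)}\|_\infty\le\tfrac12c_1(1+1/\ell_{n_m})^{-2}.$$
By the resolvent identity, the weights for the two kernels satisfy
$$\|\alpha(x)-\alpha^{(m)}(x)\|_1\le\sqrt n\Big(\frac{\sqrt n\,\zeta}{n\lambda}+\frac{n\zeta\sqrt n}{(n\lambda)^2}\Big)=\zeta\,\frac{1+\lambda}{\lambda^2}.$$
Hence $(1+\lambda)|\hat h_z-\hat h_z^{(m)}|\le2\zeta(1+1/\lambda)^2\le c_1$ for all $\lambda\ge\ell_{n_m}$.

By the Borel–Cantelli lemma, almost surely the following holds at $n=n_m$ for all large $m$, simultaneously for all $\lambda\ge\ell_{n_m}$:
$$\sup_{x,z}|\hat h_z(x)-S_{m,\lambda}h_z(x)|\le\frac{3c_1}{2(1+\lambda)}.$$
On the set in (12) we then have $\min_z\hat h_z(x)<0$, so Alg. 1 does not predict $y_0$. At these inputs the label is always $y_0$, and any other prediction costs at least $\nu_0$ more. The excess risk is therefore at least $\nu_0/8$. ∎

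## E Examples of Loss Functions and Distributions

**Example 1.** Item 1 is (7). The upper bound in item 2 is (3). For a loss given by a Hadamard matrix of order $N$, (2) with uniform weights gives $\gamma_2\ge\sqrt N$. In item 3, $\mathcal N(\epsilon)$ is bounded by a polynomial in $1/\epsilon$, so Lemma 9 applies. In item 5, $\delta$ is the uniform distance, and the entropy bound is that of Kolmogorov and Tikhomirov [18].

In item 4, (R) follows from item 3. If an embedding existed, the integral operator with kernel $\Delta$ would be a product of two Hilbert–Schmidt operators, hence trace class. The Fourier coefficients of $t\mapsto(1-|t|)_+$ would then be absolutely summable. At a nonzero frequency $\xi\in\frac\pi2\mathbb Z^3$, the coefficient is a fixed multiple of
$$\frac1{|\xi|}\int_0^1t(1-t)\sin(|\xi|t)\,dt=\frac{2-2\cos|\xi|}{|\xi|^4}-\frac{\sin|\xi|}{|\xi|^3}.$$
The first term is summable. In the cone $\xi_1\ge|\xi|/2$, the neighbor $\xi'=\xi+(\frac\pi2,0,0)$ satisfies $|\xi'|-|\xi|\in[\frac\pi4,\frac\pi2]$. Thus $|\sin|\xi||+|\sin|\xi'||\ge\sin\frac\pi4$. Since $\sum|\xi'|^{-3}$ diverges over the cone, the second term is not absolutely summable. So there is no embedding.

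**Example 2.** In item 1, take $a=u/\sup\|u\|$ and $G=(\sup\|u\|)G_0$. In item 2, put $w(y')=\|\pi(y'|\cdot)\|_{\mathcal H}$, and let $\mathcal K$ be the $L^2$ space of the probability measure $w\nu/B$. Set
$$a(y)=\Delta(y,\cdot),\qquad(Gh)(y')=\frac{B\,\langle\pi(y'|\cdot),h\rangle_{\mathcal H}}{w(y')}.$$
Then $\|a(y)\|\le1$, $\|G\|_{HS}=B$ and $\langle a(y),G\varphi(x)\rangle=r(x,y)$.

**Remark 1.** Let $H_j$ be a Hadamard matrix of order $16^j$. On $\mathcal Y=\prod_{j\ge1}\{1,\dots,16^j\}$, set $\Delta(y,y')=\sum_j2^{-j}H_j(y_j,y'_j)$. Freezing all coordinates but the $j$-th gives a submatrix with $\gamma_2\ge2^j-1$, so there is no embedding. However, Alg. 1 minimizes over each coordinate separately, and it is consistent for each finite loss $H_j$ by Lemma 12. By dominated convergence, it is consistent for $\Delta$.
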